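# Universal Coding of a Hidden Markov Source to Within a Constant per Parameter by the Method of Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract—** A hidden Markov source (HMS) with $k$ states on a fixed alphabet of $q$ letters has $d=k(k+q-2)$ parameters. Liu and Narayan gave a sequential code with average redundancy $\frac d2\log n+O(1)$, where $n$ is the data length and $k$ is fixed and has a known upper bound. We prove that for every $k$ and every $n\ge d\log 2k$, the minimax redundancy, average or pointwise, equals
$$\frac d2\log\frac{n}{d\log 2k}+O(d),$$
with an implied constant that depends only on $q$. A single sequential code attains this value on every sequence, without knowing $n$ or any bound on $k$. The code uses a new mixture distribution. We show that the customary Dirichlet mixture loses an extra $\frac12\log\log k-O(1)$ nats per parameter. The new mixture also yields a strongly consistent order estimator.

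**Index Terms—** Hidden Markov source, mixture distribution, minimax redundancy, sequential coding, order estimation, large state space.

## I. Introduction

Hidden Markov sources are used to model speech, text and biological sequences, often with many more states than letters. A user who does not know the parameters pays for this ignorance in codelength. The same price, the redundancy, sets the threshold when codelengths are compared in order to estimate the number of states. This paper determines that price to within a constant per parameter.

Liu and Narayan [11] treated both tasks with one inequality, due to Csiszár. It says that the mixture of $k$-state sources under the Dirichlet prior of Krichevsky and Trofimov [10] has pointwise redundancy at most $\frac d2\log n+c_{k,q}$ for large $n$. Given a bound on the order, they derived a strongly consistent order estimator. They also derived a sequential code with average redundancy $\frac d2\log n+O(1)$. For fixed $k$, the coefficient of $\log n$ agrees with Rissanen's converse [13].

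Kieffer [9] and Gassiat and Boucheron [6] estimated the order without a prior bound, and [6] contains a nonasymptotic form of the mixture inequality. Fuh and Pang [5] have recently analyzed the Bayesian information criterion under regularity conditions.

Less is known about how the redundancy depends on $k$. For memoryless sources even the constant term is known [18]. For Markov chains, Tatwawadi, Jiao and Weissman [17] obtained bounds of order $k^2\log(n/k^2)$. The closest work on the HMS is that of Han, Jiang and Wu [7]. They bound the redundancy by a constant multiple of $k^2\log(n/k^2)+kq\log(n/kq)$. They show that this order is correct when $q\ge k$, or when $n$ exceeds a large power of $k$. The upper bounds in [6], [7] and [11] all encode the hidden states together with the data.

We show that for $n\ge d\log2k$, the minimax redundancy per parameter is
$$\tfrac12\log n-\log k-\tfrac12\log\log 2k+O(1),\tag{1.1}$$
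uniformly in $n$ and $k$ (Proposition 4.1). The error is additive, so all three coefficients are exact. A bound that holds only up to a constant factor determines none of them. In particular, the best constant that any mixture can achieve in the inequality of [11] is
$$c_{k,q}=-\tfrac d2\log(d\log 2k)+O(d).$$
The third term of (1.1) arises because about $\log k$ letters are needed to recognize one transition. It cannot be obtained from a better analysis of the Dirichlet mixture (Proposition 4.3).

Several of our tools are borrowed. Coding with randomly perturbed parameters is the "bits-back" argument [8]. We classify matrices by a low-rank part, in the spirit of [4], and we use the analytic center of a convex set [16]. The converse bounds a mutual information by means of an estimator, as in [3], [7] and [17]. That estimator rests on the diagonalization identities of [2] and [12], and long cycles were used to identify HMSs with many states in [15]. The new ingredients are the prior, the perturbation bound of Lemma 3.3, and an estimator that loses only a constant per parameter.

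Section II fixes notation. Section III constructs the mixture and the order estimator. Section IV presents the code and its converse, and Section V lists open problems. The two longest proofs are in the Appendix.

## II. Preliminaries

The alphabet $\mathcal X=\{1,\dots,q\}$, $q\ge2$, is fixed, and logarithms are natural. The letter $C$, and the constants implied by $O(\cdot)$, depend only on $q$ unless stated otherwise. The value of $C$ may change from line to line. We write $k_*$ for a sufficiently large integer depending only on $q$.

A parameter $\theta=(s_0,A,B)$ consists of an initial state, a $k\times k$ stochastic matrix $A=(a_{ij})$ and a $k\times q$ stochastic matrix $B=(b_{jy})$. It generates the source
$$P_\theta(x_1^n)=\sum_{s_1,\dots,s_n}\ \prod_{t=1}^n a_{s_{t-1}s_t}b_{s_tx_t}.$$
Let $\mathcal P_k$ consist of all such sources, with an arbitrary distribution on $s_0$. Let $\mathcal P_k^+$ consist of the stationary ones for which all entries of $A$ and $B$ are positive. The *order* of a stationary ergodic HMS is the least number of states of an irreducible chain that generates it in steady state. Put
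$$d=d_k=k(k+q-2),\qquad \rho_n(k)=\frac d2\log^+\frac{n}{d\log 2k},$$
where $\log^+=\max\{\log,0\}$. Note that $k^2\le d\le qk^2$.

By Kraft's inequality we identify a uniquely decodable code with a distribution $Q$. Its *pointwise redundancy* is $\log(P(x_1^n)/Q(x_1^n))$. Its *average redundancy* $D_n(P\|Q)$ is the mean of this quantity under $P$.

Given a positive row vector $w$, let $\langle f,g\rangle=\sum_iw_if_ig_i$. Let $\|\cdot\|$ denote the associated vector and operator norms. We need two standard facts.

*Lemma 2.1 (Schur test):* If a nonnegative matrix $M$ has row sums at most $\alpha$ and satisfies $wM\le\alpha'w$, then $\|M\|^2\le\alpha\alpha'$.

*Proof:* We have $(Mf)_i^2\le\alpha\sum_jM_{ij}f_j^2$. Multiply by $w_i$ and sum over $i$. □

*Lemma 2.2:* Let $\theta$ be uniform on a box in $\mathbb R^d$, with differential entropy $h(\theta)$. Let $X_1^n$ be drawn from a source $P^\theta$, and let $\bar P=EP^\theta$. For every $Q$ and every estimator $\theta'=\theta'(X_1^n)$,
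$$E\,D_n(P^\theta\|Q)=I(\theta;X_1^n)+D_n(\bar P\|Q),\tag{2.1}$$
$$I(\theta;X_1^n)\ge h(\theta)-3\sum_{l=1}^d\log E|\theta_l-\theta'_l|^{1/3}-Cd.\tag{2.2}$$

*Proof:* The identity follows by inserting $\bar P$ in the logarithm. For the inequality, use $h(\theta|X_1^n)\le\sum_lh(\theta_l-\theta_l')$. If $E|Z|^{1/3}=a$, comparison with the density $e^{-|z|^{1/3}/a}/(12a^3)$ gives $h(Z)\le3\log a+\log12+1$. □

## III. A New Mixture Distribution and Order Estimation for an HMS

A *weight array* $v$ assigns a nonnegative number to each entry of $A$ and $B$. It represents the pair of matrices obtained by normalizing its $2k$ rows. Put $L=\lceil\log2k\rceil$ and $\beta=k^{-3/4}$. We attach a *label* to each parameter as follows.

1. Record $s_0$. In each row, record the position of a largest entry, called the *anchor*, and its value rounded up to a multiple of $1/(kq)$. Rescale the row so that the anchor has this value. The scale factor lies in $[1,2]$. Call the resulting array $\hat v$. Its entries are at most $1$.

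2. Let $\pi$ be the stationary law of the matrix $(a_{ij}/2+1/(2k))$, and record $w_i=\lceil k\pi_i\rceil$. Since $\pi_i\ge1/(2k)$ and $\pi A\le2\pi$,
$$w_i\ge1,\qquad\sum_iw_i\le2k,\qquad\sum_iw_i\hat v_{ij}\le12w_j.\tag{3.1}$$
Norms in this section and in Appendix A refer to this $w$.

3. Record the type of each entry other than the anchors. It is *zero* if its weight vanishes. It is *light* if $k\ge k_*$ and it is a transition with $0<\hat v_{ij}\le\beta\min\{1,w_j/w_i\}$. Otherwise it is *heavy*. By (3.1) and the bound on row sums, there are at most $14k/\beta+kq=O(k^{7/4})$ heavy entries.

4. Let $\hat u$ be the $k\times k$ matrix of light weights, with zeros elsewhere. For each row of $\hat u$, record an interval $[l/L,(l+1)/L]$, $l$ an integer, that contains its sum.

5. Record a matrix $M$ with $\|\hat u-M\|\le2k^{-1/4}$, chosen from a list of size $\exp O(k^{7/4}\log2k)$ that depends only on $w$.

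The list in item 5 exists for the following reason. The squared singular values of $\hat u$ sum to $\sum\hat u_{ij}^2w_i/w_j\le2k^{1/4}$. Keeping the largest $\lceil k^{3/4}\rceil$ of them leaves an error of norm at most $\sqrt2k^{-1/4}$. Also $\|\hat u\|\le5$ by Lemma 2.1. In orthonormal coordinates, the part kept is therefore a product of two matrices with $O(k^{7/4})$ bounded entries. Round these entries to multiples of $k^{-4}$. For $k<k_*$, take $M=0$.

There are thus $e^{O(d)}$ labels. Given a label, let $\mathcal K$ be the set of nonnegative matrices $u$, supported on the light entries, whose row sums lie in the recorded intervals and which satisfy
$$u_{ij}\le\beta\min\{1,w_j/w_i\},\qquad wu\le12w,\qquad\|u-M\|\le2k^{-1/4}.$$
This set is compact and convex. It contains the matrix $\hat u$ of every parameter with that label. Let $u^*$ maximize $\sum_e\log u_e$ over $\mathcal K$, where $e$ ranges over the light entries. The derivative at $u^*$ toward $\hat u$ is nonpositive, so
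$$\sum_e\hat u_e/u_e^*\le d.\tag{3.2}$$

The prior $\nu_k$ first chooses a label uniformly. This fixes $s_0$, the anchors and the zeros. The other weights are then drawn independently:

- the square root of a heavy weight is uniform on $[0,2]$;
- a light weight equals $u_e^*Z_e^2$, with $Z_e$ standard normal.

The prior does not depend on $n$. Writing $P_v$ for the resulting source, define
$$Q_k(x_1^n)=\frac12\int P_v(x_1^n)\,d\nu_k+\frac12q^{-n}.$$

*Proposition 3.1:* There is a constant $C_1=C_1(q)$ such that, for all $k$, $n$, $P\in\mathcal P_k$ and $x\in\mathcal X^n$,
$$\log\frac{P(x)}{Q_k(x)}\le r_n(k):=\rho_n(k)+C_1d_k.\tag{3.3}$$

The proof uses two perturbation lemmas, which we state first. Fix $n\ge dL$ and $x\in\mathcal X^n$. Let $\hat\theta$ maximize $P_\theta(x)$, and consider its label and its array $\hat v$. Put $\eta=k^{-2}n^{-1/2}$.

*Lemma 3.2:* Suppose that $v$ is obtained from $\hat v$ by increasing the square root of each heavy weight by at most $\eta$. Then $\log P_v(x)\ge\log P_{\hat\theta}(x)-4q$.

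*Lemma 3.3:* Let $v$ be as in Lemma 3.2. Obtain $v(t)$ by replacing its light weights with
$$u_e(t)=\Bigl|e^{-t/2}\sqrt{\hat u_e}+\sqrt{(1-e^{-t})u_e^*}\;\zeta_e\Bigr|^2,\tag{3.4}$$
where the $\zeta_e$ are independent standard complex normal variables, $E|\zeta_e|^2=1$. Then $\phi(t)=E\log(P_{v(t)}(x)+q^{-n})$ satisfies
$$\phi(t)\ge\phi(0)-Cnt/L,\qquad t\ge0.$$

*Remark:* If the states were observed, the loss in Lemma 3.3 could be of order $nt$. The factor $1/L$ is the source of our improvement.

*Proof of Proposition 3.1:* Suppose first that $n\ge dL$, and put $\tau=dL/n\le1$. Let $\nu'$ be the law of the following random choice. Take the label of $\hat\theta$. Increase the square roots of the heavy weights by independent uniform amounts in $[0,\eta]$. Take $u(\tau)$ for the light weights. Jensen's inequality and the two lemmas give
$$\begin{aligned}\log2Q_k(x)&\ge\int\log(P_v(x)+q^{-n})\,d\nu'-D(\nu'\|\nu_k)\\&\ge\log P_{\hat\theta}(x)-Cd-D(\nu'\|\nu_k).\end{aligned}$$

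The label contributes $O(d)$ to the divergence. Each heavy entry contributes $\log(2/\eta)=\frac12\log(1/\tau)+O(\log2k)$, and there are $O(k^{7/4})$ of them.

For a light entry, note that $|a+\zeta_e|$ has a density bounded uniformly in $a$. This holds because a circle meets a disc of radius $r$ in an arc of length at most $2\pi r$. Hence $\sqrt{u_e(\tau)/u_e^*}$ has density at most $C/\sqrt\tau$. Its second moment is at most $1+\hat u_e/u_e^*$. Its divergence from $|Z_e|$ is therefore at most $\frac12\log(1/\tau)+C+\hat u_e/u_e^*$.

There are at most $d$ heavy and light entries in all. By (3.2),
$$D(\nu'\|\nu_k)\le\frac d2\log\frac1\tau+Cd.$$
Since $P(x)\le P_{\hat\theta}(x)$, this proves (3.3).

For $n<dL$, apply the result at length $dL$, where it gives $P\le e^{Cd}Q_k$, and sum over the continuations of $x$. □

*Proof of Lemma 3.2:* We use the reestimation argument of [1]. Let $\hat p_r$ and $p_r$ be the normalized rows of $\hat v$ and $v$. Let $n_{rj}$ be the expected number of uses of entry $j$ of row $r$, given $x$, under $\hat\theta$. Put $n_r=\sum_jn_{rj}$. By Jensen's inequality,
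$$\log P_v(x)-\log P_{\hat\theta}(x)\ge\sum_{r,j}n_{rj}\log(p_{rj}/\hat p_{rj}).$$
This inequality holds for arbitrary rows $p_r$, so the maximality of $\hat\theta$ forces $n_{rj}=n_r\hat p_{rj}$. The right side thus equals $-\sum_rn_rD(\hat p_r\|p_r)$.

The row sums of $\hat v$ are at least $1$, and $v\ge\hat v$. Therefore
$$D(\hat p_r\|p_r)\le\sum_j\Bigl(\hat v_{rj}\log\frac{\hat v_{rj}}{v_{rj}}-\hat v_{rj}+v_{rj}\Bigr)\le2\sum_j\bigl(\sqrt{v_{rj}}-\sqrt{\hat v_{rj}}\bigr)^2\le2kq\eta^2.$$
Finally, $\sum_rn_r=2n$. □

Lemma 3.3 is proved in Appendix A.

We turn to order estimation. Following Ryabko [14], mix over all orders:
$$Q=\sum_{k\ge1}\frac{Q_k}{k(k+1)}.\tag{3.5}$$
As in [9] and [19], we compare each order with a universal code. Define
$$\hat k_n(x)=\min\{k:\ \log Q(x)-\log Q_k(x)\le r_n(k)+3\log n\}.$$
The minimum exists by (3.3), since a cycle of $n$ states can give $x$ probability one.

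Consistency without a prior bound is known for other estimators [6], [9]. The next result shows that the guarantees of [11] survive with the new mixture and its smaller threshold.

*Proposition 3.4:* Let $P$ be a stationary ergodic HMS of order $K$. For every $n$,
$$P(\hat k_{n'}>K\text{ for some }n'\ge n)\le n^{-3}.$$
Moreover, $P(\hat k_n<K)$ decays exponentially in $n$. In particular, $\hat k_n\to K$ almost surely.

*Proof:* If $\hat k_{n'}>K$ with $n'\ge n$, then (3.3) gives $Q(X_1^{n'})>n^3P(X_1^{n'})$. The ratio $Q/P$ is a nonnegative supermartingale starting at $1$, so Ville's inequality proves the first claim.

For the second claim, constants may depend on $P$. If $\hat k_n(x)=k<K$, then $P(x)\le n^{O(1)}Q_k(x)$. Round the entries of any $\theta$ up to multiples of $1/(nkq)$ and renormalize. This reduces $P_\theta(x)$ by a factor of at most $e^2$. So $Q_k$ is at most $e^2$ times a sum of $n^{O(1)}$ sources $P_\theta$, and
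$$P(\hat k_n=k)\le n^{O(1)}\sum_x\sqrt{P(x)Q_k(x)}\le n^{O(1)}\max_{A,B}\gamma_n(A,B),$$
where
$$\gamma_n(A,B)=\sum_{i\le K}\sum_{j\le k}\sum_{x\in\mathcal X^n}\sqrt{P(x|S_0=i)\,P_{(j,A,B)}(x)}.$$

The functions $\gamma_n$ are continuous and decrease in $n$. Conditioning on the two states at time $n$ gives $\gamma_{n+n'}\le\gamma_n\gamma_{n'}$.

Under $P_{(j,A,B)}$, block frequencies converge almost surely to those of the stationary source of some recurrent class. That source has order less than $K$. Under $P(\cdot|S_0=i)$ they converge to those of $P$. The two measures are therefore singular, and $\gamma_n\to0$ pointwise. By Dini's theorem, $\max\gamma_n<1$ for some $n$. Submultiplicativity now gives exponential decay, and the Borel–Cantelli lemma gives consistency. □

## IV. Sequential Compression of an HMS with Optimal Redundancy per Parameter

*Sequential Code:* Encode each symbol $x_{t+1}$ arithmetically, using the conditional probability $Q(x_{t+1}|x_1^t)$ obtained from (3.5).

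With exact arithmetic, the codeword for $x_1^n$ exceeds the ideal length $-\log Q(x_1^n)$ by at most two bits. Neither $n$ nor a bound on $k$ is used. Our main result is the following.

*Proposition 4.1:* There is a constant $C=C(q)$ such that the following hold for all $n\ge1$ and $k\ge1$.

a) For every $P\in\mathcal P_k$ and every $x\in\mathcal X^n$,
$$\log\frac{P(x)}{Q(x)}\le\frac d2\log^+\frac n{d\log2k}+Cd.$$

b) For every distribution $Q'$ on $\mathcal X^n$, even one designed for this $n$ and $k$,
$$\sup_{P\in\mathcal P_k^+}D_n(P\|Q')\ge\frac d2\log^+\frac n{d\log2k}-Cd.$$

The converse rests on the next lemma, proved in Appendix B.

*Lemma 4.2:* For every $k$ there is a $d$-dimensional box $\Omega$ of strictly positive pairs $\theta=(A,B)$ with the following property. If $\theta$ is uniform on $\Omega$ and $X_1^n$ is drawn from its stationary source, then for all $n$,
$$I(\theta;X_1^n)\ge\rho_n(k)-Cd.$$
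For $k\ge k_*$, the box has two further properties.

i) Its transition coordinates are $a_{ij}\in[\epsilon/k,2\epsilon/k]$ for $j\ne i+1\pmod k$, where $\epsilon\le1/\log2k$.

ii) A strictly positive $k$-state pair that generates the same stationary source as some $\theta\in\Omega$ is obtained from $\theta$ by permuting the states.

*Proof of Proposition 4.1:* Part a) follows from Proposition 3.1, since $\log(k(k+1))\le Cd$. Part b) follows from Lemma 4.2 and (2.1). □

We next show that a change of prior was necessary. Let $Q_k^{\rm D}$ be the mixture used in [11]. Its initial state is uniform, and its rows are independent with the Dirichlet$(\frac12,\dots,\frac12)$ law.

*Proposition 4.3:* For every $k$,
$$\liminf_{n\to\infty}\Bigl[\sup_{P\in\mathcal P_k^+}D_n(P\|Q_k^{\rm D})-\frac d2\log\frac nd\Bigr]\ge-Cd.$$

*Proof:* For $k<k_*$ this is Proposition 4.1 b), so let $k\ge k_*$. By property i), the Dirichlet probability that a given row of $A$ lies in its box is at most
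$$2\,\Gamma(k/2)\,\Gamma(1/2)^{-k}(\epsilon/k)^{(k-1)/2}\le\epsilon^{(k-1)/2}.$$

Let $\mathcal T$ be the set of infinite sequences whose block frequencies converge to those of a source in $\Omega$. Let $\bar P$ be the uniform mixture over $\Omega$. Then $\bar P(\mathcal T)=1$, while property ii) gives $Q_k^{\rm D}(\mathcal T)\le k!\,\epsilon^{k(k-1)/2}$.

The divergences $D_n$ increase to the divergence on $\mathcal X^\infty$. Hence
$$\lim_nD_n(\bar P\|Q_k^{\rm D})\ge-\log Q_k^{\rm D}(\mathcal T)\ge\frac d2\log\log2k-Cd.$$
Now apply (2.1) and Lemma 4.2. □

## V. Discussion

By Proposition 4.1, an HMS costs as much to learn as a memoryless source with $d$ parameters observed $n/\log 2k$ times, up to $O(1)$ nats per parameter. To that accuracy, nothing is lost by requiring a sequential code, an unknown order, or a guarantee for every sequence.

We have not optimized the constants. They are large, and the gain over the Dirichlet mixture grows slowly with $k$. We also claim no efficient algorithm for evaluating $Q$.

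Two questions remain open. The first is whether the $O(1)$ term in (1.1) has a limit as $k$ and $n/(d\log k)$ tend to infinity. The second is how that term depends on $q$ when the alphabet grows with $k$.

## Appendix

### A. Proof of Lemma 3.3

There are no light entries when $k<k_*$, so let $k\ge k_*$. Fix $t>0$ and write $u=u(t)$, $P=P_{v(t)}(x)$ and $\Lambda=\log P$. Almost surely, $P$ and all light weights are positive. Let $A$ be the current transition matrix and $V_i$ the total weight of its $i$th row. Sums over $e=(i,j)$ range over light entries, so that $a_e=u_e/V_i$.

*Step 1: The derivative of $\phi$.* The variable inside the modulus in (3.4) has the law at time $t$ of a complex Ornstein–Uhlenbeck process. Its squared modulus has generator $u_e^*u_e\,\partial^2/\partial u_e^2+(u_e^*-u_e)\,\partial/\partial u_e$.

The anchors ensure that $V_i\ge1/(kq)$, so $\log(P+q^{-n})$ is smooth in $u$ with bounded derivatives. Hence $\phi$ is continuous on $[0,\infty)$, and $\phi'(t)=E\,\mathcal L\log(P+q^{-n})$, where
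$$\mathcal L=\sum_e\Bigl(\frac{u_e^*}{u_e}\partial_e^2-\partial_e\Bigr),\qquad\partial_e=u_e\frac{\partial}{\partial u_e}.$$
The map $\Lambda\mapsto\log(e^\Lambda+q^{-n})$ is convex, which gives the first inequality below. The second follows by treating $P\ge q^{-n}$ and $P<q^{-n}$ separately:
$$\mathcal L\log(P+q^{-n})\ge\frac P{P+q^{-n}}\,\mathcal L\Lambda,\qquad\frac P{P+q^{-n}}\,(n-\Lambda)\le Cn.\tag{A.1}$$

Let $N_e$ count the uses of $e$, and let $N_i$ count all transitions out of $i$. A subscript $x$ refers to the law of the state path given $x$. Differentiation gives
$$\partial_e\Lambda=E_x(N_e-a_eN_i),\qquad\partial_e^2\Lambda=\operatorname{Var}_x(N_e-a_eN_i)-a_e(1-a_e)E_xN_i.$$
Consequently,
$$\mathcal L\Lambda\ge\sum_e\Bigl[\frac{u_e^*}{u_e}\operatorname{Var}_x(N_e-a_eN_i)-E_xN_e\Bigr]-\sum_i\frac{E_xN_i}{V_i}\sum_j(u^*_{ij}-u_{ij}).\tag{A.2}$$
In particular, $\mathcal L\Lambda\ge-Ckn$ always.

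*Step 2: Two likely events.* Put $\bar u=\hat u+u^*$, and consider the following events.

- $\mathcal G_1$: every row sum of $u$ is within $2/L$ of the corresponding row sum of $u^*$.
- $\mathcal G_2$: $u\le L^2\bar u$ entrywise, and $\|u-u^*\|\le k^{-1/10}$.

The matrix $Eu$ is a convex combination of $\hat u$ and $u^*$, so it lies in $\mathcal K$. The entries of $u$ are independent, and $u_e\le2\bar u_e(1+|\zeta_e|^2)$. Since $\sum_j\bar u_{ij}^2\le C\beta$, a centered row sum has eighth moment at most $C\beta^4=Ck^{-3}$. Thus $\mathcal G_1$ fails with probability at most $CL^8k^{-2}$.

The entrywise bound in $\mathcal G_2$ fails with probability at most $Ck^2e^{-L^2/2}$. In orthonormal coordinates, $u-Eu$ has independent centered entries whose $L^4$ norms are at most $Cs_{ij}$, where $s_{ij}^2=\bar u_{ij}^2w_i/w_j$. By the definition of $\mathcal K$, every row and column sum of $(s_{ij}^2)$ is at most $C\beta$. Bounding $\|u-Eu\|^4$ by the sum of the fourth powers of the singular values gives
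$$E\|u-Eu\|^4\le C\sum_i\Bigl(\sum_js_{ij}^2\Bigr)^2+C\sum_j\Bigl(\sum_is_{ij}^2\Bigr)^2\le Ck^{-1/2}.$$
Also $\|Eu-u^*\|\le4k^{-1/4}$. So $\mathcal G_2$ fails with probability at most $Ck^{-1/10}$.

On $\mathcal G_1$ we have $V_i\ge1/2$, and the row sums of $u$ are at most $4$. The sum subtracted in (A.2) is then at most $4n/L$, and $\mathcal L\Lambda\ge-Cn$. We shall prove that
$$\mathcal L\Lambda\ge-C(n-\Lambda)/L\quad\text{on }\mathcal G_1\cap\mathcal G_2.\tag{A.3}$$
With (A.1) and the probability bounds above, this gives $\phi'(t)\ge-Cn/L$, and hence the lemma.

Assume both events from now on. Lemma 2.1 and (3.1) then give $\|A\|\le C$. Indeed, $\|u\|\le\|u^*\|+1$, and each heavy weight has moved by at most $3k^{-2}$.

*Step 3: Reduction to one block.* Cut time into blocks of length $L$, the last possibly shorter. Condition on $x$ and on the state at the end of every block. The blocks are then independent. By the law of total variance, the first sum in (A.2) is at least the expectation of the sum of its analogues for the individual blocks.

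Fix one block. Let $e^{-\ell}$ be the probability that the chain, started from the block's initial state, emits the block's symbols and ends in the prescribed state. In the rest of this step, counts and moments refer to this block and its conditional law.

Put $\mu_e=EN_e$, so that $\sum_e\mu_e\le L$. Since $N_e^2\ge N_e$ and $N_i\le L$,
$$\operatorname{Var}(N_e-a_eN_i)\ge\mu_e-\mu_e^2-2La_e\mu_e.$$
Here $a_e\le4L^2\beta$. So the variance is at least $(1-2/L)\mu_e$ whenever $\mu_e\le1/L$.

At most $L^2$ entries have $\mu_e>1/L$. Let $u^\circ$ be $u^*$ with these entries set to zero. Each deletion changes the matrix by at most $\beta$ in norm, so $\|u^\circ-u\|\le2k^{-1/10}$. Step 4 will show that
$$\sum_e\frac{u^\circ_e}{u_e}\mu_e\ge\sum_e\mu_e-C(1+\ell/L).\tag{A.4}$$
The block therefore contributes at least $-C(1+\ell/L)$.

The expected sum of the numbers $\ell$ over all blocks equals $-\Lambda$ plus the conditional entropy of the end states given $x$. It is thus at most $-\Lambda+2n$. There are at most $2n/L$ blocks, and (A.3) follows.

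*Step 4: Proof of (A.4).* The claim is trivial if $\ell>L^2$, so let $\ell\le L^2$. By the forward–backward factorization, step $s$ of the block uses the light transition $(i,j)$ with conditional probability
$$w_if_s(i)\,u_{ij}\,g_s(j),\qquad0\le f_s\le2e^{L^2},\quad0\le g_s\le1.$$
Here $g_s$ is the backward probability, and $f_s(i)$ is the forward probability multiplied by $e^\ell/(w_iV_i)$. The two sums in (A.4) are $\sum_s\langle f_s,u^\circ g_s\rangle$ and $\sum_s\langle f_s,ug_s\rangle$.

Fix $s$. Discard the transitions with $f_s(i)<e^{-2L^2}$ or $g_s(j)<e^{-2L^2}$. Their total probability is at most $16ke^{-L^2}\le1/L$. Partition the remaining states $i$ into $O(L^3)$ sets, on each of which $f_s$ varies by a factor of at most $1+1/L$. Do the same for the states $j$ and the function $g_s$.

Put $\delta=2Lk^{-1/10}$. For each pair $(U,U')$ of such sets, repeat the following deletions until neither applies.

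- Remove $i$ from $U$ if $\sum_{j\in U'}u_{ij}<\delta$.
- Remove $j$ from $U'$ if $\sum_{i\in U}w_iu_{ij}<\delta w_j$.

The rectangle that remains satisfies
$$\langle1_U,u1_{U'}\rangle\ge\delta\max\{\|1_U\|^2,\|1_{U'}\|^2\}\ge\delta\|1_U\|\,\|1_{U'}\|.$$
Since $\|u^\circ-u\|\le\delta/L$, it follows that $\langle1_U,u^\circ1_{U'}\rangle\ge(1-1/L)\langle1_U,u1_{U'}\rangle$. The remaining rectangles are disjoint, and $u^\circ\ge0$. Hence $\langle f_s,u^\circ g_s\rangle$ is at least the conditional probability of the light transitions in these rectangles, less $3/L$.

Let $R_s$ be the part of $u$ removed by the deletions. Let $T$ count the steps $s$ at which the path uses a nonzero entry of $R_s$. Summing over $s$, we obtain
$$\sum_e\frac{u_e^\circ}{u_e}\mu_e\ge\sum_e\mu_e-ET-4.\tag{A.5}$$

It remains to bound $ET$. Split $R_s=R'+R''$ according to the kind of deletion. The row sums of $R'$ are at most $CL^3\delta$, and $wR'\le24L^2w$. The row sums of $R''$ are at most $4$, and $wR''\le CL^3\delta w$. Lemma 2.1 gives $\|R_s\|\le CL^3k^{-1/20}$.

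Put $\lambda=k^{1/25}$, so that $\lambda\|R_s\|\le1$. Let $i_0$ be the initial state of the block. Removing the conditioning on the symbols and on the end state, we get
$$e^{-\ell}E\lambda^T\le\Bigl[\prod_s(A+2\lambda R_s)\mathbf 1\Bigr]_{i_0}\le\sqrt{2k}\,C^L.$$
By Jensen's inequality, $ET\le(\ell+CL)/\log\lambda\le C(1+\ell/L)$. Together with (A.5), this proves (A.4). □

### B. Proof of Lemma 4.2

We may assume $n\ge d\log2k$, since otherwise $\rho_n(k)=0$. In Steps 1–4, let $k\ge k_*$.

*Step 1: The family.* Put $m=\lceil2000\log k\rceil$ and $\epsilon=1/(200m)$. States are added modulo $k$, but $|i-j|$ denotes the ordinary distance in $\{1,\dots,k\}$. Each state $i$ has a *nominal letter* $\chi_i\in\{1,2\}$, to be chosen below. Define $\Omega$ by
$$a_{ij}\in\Bigl[\frac\epsilon k,\frac{2\epsilon}k\Bigr]\quad(j\ne i+1),\qquad b_{iy}\in\Bigl[\frac i{40kq},\frac{i+1/2}{40kq}\Bigr]\quad(y\ne\chi_i).$$
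The remaining entry of each row makes its sum $1$.

Each state emits a letter other than its nominal one with probability at most $1/20$. For any two members of $\Omega$,
$$|b_{j1}-b'_{i1}|\ge|i-j|/(80kq),\qquad i\ne j.\tag{B.1}$$
The balance equations at a largest and a smallest coordinate show that the stationary law satisfies $1/2\le k\pi_i\le4$.

Call $\xi_t=S_t-t \pmod k$ the *track* at time $t$, and call a change of track a *jump*. A jump onto a specified track has probability at most $2\epsilon/k$ at each step.

*Step 2: Tests for the state.* Let $g_j$ be the event that, for every $s\le m$, the words $X_1\cdots X_s$ and $\chi_{j+1}\cdots\chi_{j+s}$ differ in at most $s/10$ places. Define $f_i$ in the same way, using $X_{-1},X_{-2},\dots$ and $\chi_{i-1},\chi_{i-2},\dots$. Put
$$F_{il}=kP(f_i,\ S_0=l),\qquad G_{lj}=P(g_j\mid S_0=l).$$
A test *accepts falsely* if it holds although the path never visits the tested track in its window, time $0$ included.

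We use the entrywise norms $\|Z\|_1=\sum|Z_{ij}|$ and $\|Z\|_\kappa=\sum\kappa_{ij}|Z_{ij}|$, where
$$\kappa_{ii}=1,\qquad\kappa_{ij}=1+\epsilon k/|i-j|\quad(i\ne j).$$
The row and column sums of $\kappa$ are at most $2k$. Let $F^\circ$ and $G^\circ$ be the off-diagonal parts of $F$ and $G$. We claim that $\chi$ can be chosen so that, throughout $\Omega$, each false acceptance has probability at most $k^{-5}$ and
$$F^\circ_{ij},\,G^\circ_{ij}\le\frac1{10k},\qquad\|F^\circ\|_\kappa+\|G^\circ\|_\kappa\le Ck\epsilon.\tag{B.2}$$

Choose the $\chi_i$ independently and uniformly. Give a path with $J$ jumps the weight $(2\epsilon/k)^J$. This bounds its probability, given its initial state, throughout $\Omega$. For a path of $m$ steps from $l\ne j$, let $s\in\{0,\dots,m\}$ be maximal with $\xi_1,\dots,\xi_s\ne j$. The paths with a given $s<m$ have total weight at most $3\epsilon/k$. All paths together have weight at most $2$.

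Fix such a path. The edges $\{S_t,j+t\}$, $1\le t\le s$, form a graph without loops that covers at least $s$ vertices. The graph contains a forest with at least $s/2$ edges. Along a forest, the events $\chi_{S_t}\ne\chi_{j+t}$ are independent and have probability $1/2$.

If $g_j$ holds, then either at most $s/5$ of these disagreements occur, or more than $s/10$ of the first $s$ letters are not nominal. The first event depends only on $\chi$ and the path. By Hoeffding's inequality, each event has probability at most $e^{-s/200}$, uniformly over $\Omega$.

Summing over paths shows that $\sup_\Omega G_{lj}$ has mean at most $C\epsilon/k$ over the choice of $\chi$. False acceptances, for which $s=m$, contribute at most $4k^{-10}$ in mean. The other paths contribute at most $3\epsilon m/k$ for every $\chi$. Reading paths backward gives the same bounds for $F$, multiplied by $4$. Markov's inequality now provides a choice of $\chi$ as claimed.

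In the absence of jumps, the test for the correct state accepts with probability at least $1/2$, by the maximal inequality for averages. So the diagonal entries of $F$ and $G$ lie in $[1/5,4]$.

Call a matrix *tame* if its diagonal entries are $O(1)$ and its other entries are $O(1/k)$. A product of two tame matrices is tame. Multiplication by a tame matrix, on either side, increases $\|\cdot\|_1$ and $\|\cdot\|_\kappa$ by at most a constant factor. Multiplication by $A$ does the same for $\|\cdot\|_1$. By (B.2) and the Neumann series, $F$, $G$, $F^{-1}$ and $G^{-1}$ are tame.

*Step 3: Estimating moments.* Let $B_y=\operatorname{diag}(b_{1y},\dots,b_{ky})$, and define
$$H^y=FB_yG,\qquad H=\sum_yH^y=FG,\qquad H^+=FAG,\qquad H^0=F\mathbf 1.$$
Every entry is $k$ times the probability of an observable event. Namely, $H^y_{ij}=kP(f_i,X_0=y,g_j)$ and $H^0_i=kP(f_i)$, while $H^+_{ij}$ corresponds to $f_i$ together with $g_j$ delayed by one step. Estimate each entry by its empirical average over the available windows, of which there are at least $n/2$.

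Call the diagonal entries of the $H^y$, the entries $(i,i+1)$ of $H^+$, and the entries of $H^0$ *special*. By (B.2),
$$\sum_{i\ne j}\kappa_{ij}H_{ij}+\sum_{j\ne i+1}H^+_{ij}\le Ck\epsilon.\tag{B.3}$$

Let $I_t$ indicate the event for a given entry at time $t$. All transition probabilities are at least $\epsilon/k$, so $|\operatorname{Cov}(I_0,I_s)|\le(1-\epsilon)^{s-2m-1}$. The covariances with $s>m^3$ therefore sum to at most $k^{-3}$.

Suppose that the entry is not special. Barring false acceptances, $I_0=1$ forces visits to two specified distinct tracks $a,b$. Likewise, $I_s=1$ forces visits to $a-s$ and $b-s$. For $1\le s\le m^3<k/2$, at least three of these four tracks are distinct. Visiting three specified tracks within $2m^3$ steps has probability at most $m^Ck^{-3}$. Hence $\sum_{s=1}^{m^3}EI_0I_s\le k^{-5/2}$. If the entry has value $z$, its estimate thus has variance at most $C(kz+k^{-1/2})/n$.

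For a special entry, $EI_0\le C/k$, and the variance of the estimate is at most $Ckm^3/n$. There are $O(k)$ special entries.

Measure the distance between two collections of moments by
$$\Delta=\sum_y\|H^y-H'^y\|_\kappa+\|H^+-H'^+\|_1+\|H^0-H'^0\|_1.$$
Let $\theta'\in\Omega$ minimize this distance to the empirical moments. From now on, $\Delta$ compares $\theta'$ with the true $\theta$, and primes refer to $\theta'$. The triangle inequality, the Cauchy–Schwarz inequality and (B.3) give
$$E\Delta\le Ck^2\sigma,\qquad\sigma:=\sqrt{\epsilon/n}.\tag{B.4}$$

*Step 4: From moments to parameters.* Put $W=G'G^{-1}$. The factorizations in Step 3 give
$$\begin{aligned}WB_y-B_y'W&=G'(H^{-1}H^y-H'^{-1}H'^y)G^{-1},\\WA-A'W&=G'(H^{-1}H^+-H'^{-1}H'^+)G^{-1},\\W\mathbf 1-\mathbf 1&=G'(H^{-1}H^0-H'^{-1}H'^0).\end{aligned}\tag{B.5}$$
Using $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$ and tameness, we obtain
$$\|WB_y-B_y'W\|_\kappa+\|WA-A'W\|_1+\|W\mathbf 1-\mathbf 1\|_1\le C\Delta.\tag{B.6}$$

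Let $Y=W-I$ and $Z=WB_1-B_1'W$. By (B.1), $|Y_{ij}|\le Ck|Z_{ij}|/|i-j|$ for $i\ne j$. The diagonal of $Y$ is controlled by its off-diagonal entries and by $Y\mathbf 1$. Thus (B.6) and Hölder's inequality give
$$\epsilon\|Y\|_1\le C\Delta,\qquad\sum_{i\ne j}|Y_{ij}|^{1/3}\le C\Delta^{1/3}\Bigl(\sum_{i\ne j}\sqrt{\tfrac k{|i-j|}}\Bigr)^{2/3}\le Ck^{4/3}\Delta^{1/3}.$$

Now $A-A'=(WA-A'W)-YA+A'Y$. For $j\ne i+1$, it follows that
$$|a_{ij}-a'_{ij}|\le|Y_{i,j-1}|+|Y_{i+1,j}|+\Bigl[|(WA-A'W)_{ij}|+\frac{2\epsilon}k\sum_l(|Y_{il}|+|Y_{lj}|)\Bigr].$$
The first two terms are off-diagonal entries of $Y$. The brackets sum to at most $C\Delta$ over all $i,j$. By Hölder's inequality and (B.4),
$$\sum_{j\ne i+1}E|a_{ij}-a'_{ij}|^{1/3}\le Ck^2\sigma^{1/3}.$$
The corresponding identity for $B_y-B_y'$ gives $E|b_{iy}-b'_{iy}|\le CE\Delta/\epsilon\le k^3\sigma$. There are only $k(q-1)$ emission coordinates, so the factor $k^3$ costs $O(d)$ in (2.2).

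Since $h(\theta)\ge d\log(\epsilon/k)-Cd$, Lemma 2.2 and the concavity of the logarithm yield
$$I(\theta;X_1^n)\ge d\log\frac\epsilon{k\sigma}-Cd=\frac d2\log\frac{\epsilon n}{k^2}-Cd\ge\rho_n(k)-Cd.$$

Property i) holds by construction. For ii), let $\theta'$ now be any strictly positive pair with the same stationary source as $\theta$. Then $F'G'=H$ is invertible, so (B.5) applies, and its right sides vanish. The diagonal entries of $B_1$ are distinct, so each row of $W$ has at most one nonzero entry. Since $W$ is invertible and $W\mathbf 1=\mathbf 1$, it is a permutation matrix. This proves ii).

*Step 5: The case $k<k_*$.* Start from a deterministic cycle with positive emission probabilities and distinct values $b_{i1}$. By the law of large numbers, $S_0$ can be decided with arbitrarily small error from a long window of future letters, and also from a long window of past letters. Let $g_j$ and $f_i$ be these decisions. Then $F$ and $G$ are close to the identity.

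By continuity, they remain invertible on a small nearby box $\Omega$ of strictly positive pairs, in which the $b_{i1}$ range over disjoint closed intervals. As in Step 4, (B.5) bounds every coordinate of $\theta-\theta'$ by $C\Delta$. Geometric mixing gives $E\Delta\le C/\sqrt n$ for large $n$. Lemma 2.2 then gives $I(\theta;X_1^n)\ge\frac d2\log n-C$, and enlarging $C$ covers the remaining $n$. Only finitely many $k$ are involved, so the proof is complete. □
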